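# The Optimal Noise Constant for Stochastic Contraction in Riemannian Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic contraction theorems bound the mean square distance between trajectories driven by distinct noises. This paper asks how much distance a given noise can create in the worst Riemannian metric. We consider systems that contract in mean square under a common noise, and assume no separate bounds on the derivatives or curvature of the metric. In discrete time, for noise with i.i.d. components of any law, the best constant is exactly the least cost of a one-dimensional incompressible flow joining the two noises. For independent noises, it is finite if and only if the law satisfies a Cheeger inequality. At unit variance it is then at least $\pi^2/4$, with equality only for Gaussian noise. For Itô systems with contraction rate $\lambda$, noise bound $C$ and noise correlation $\cos\theta$, the optimal residual bound is $\theta^2C/2\lambda$. For independent noises this is $\pi^2/8$ times the bound for state-independent metrics.

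## I. Introduction

Contraction theory deduces the convergence of trajectories from the decay of infinitesimal displacements in a suitable metric [1]. Suppose that this metric is state-independent, the contraction rate is $\lambda$, and the noise intensity in the metric is at most $C$. Two trajectories driven by independent noises then approach each other up to a mean square distance $C/\lambda$, and this value can be attained [2].

Pham and Slotine [3] stated the same bound for the geodesic distance of an arbitrary Riemannian metric. Their argument rests on the claim that independent Gaussian perturbations of intensity $D$, applied to two points, add at most $2D$ to the mean square distance. Its proof, however, treats the metric along the perturbed curve as independent of the perturbation, and we shall see that the claim and the bound both fail. The estimates of [4], [5] account for this dependence through bounds on the derivatives of the metric (see [6] for discrete time). For trajectories driven by the *same* noise, differential contraction conditions in state-dependent metrics were obtained in [7], [8], [9], and those of [8] are necessary and sufficient.

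Here we ask which number should replace the constant 2 of [3], and for which noises such a number exists. Contraction of the noise-free system does not suffice for a bound that is uniform in the metric (Remark 3.1), so we assume mean square contraction under a common noise. For noise with i.i.d. components, we show that the best constant is the value of a variational problem over Brenier's generalized incompressible flows [10]. We compute it for jointly Gaussian noises, and determine it up to a universal factor for independent noises of any law.

In the Gaussian case the optimal flow is the rotation of Maurey and Pisier [11], whose use for other measures is studied in [12]. The closest geometric result is Bamler's variance bound on compact super Ricci flows [13, Theorem 3.5]. It concerns independent isotropic Brownian noises, and its constant $(n-1)\pi^2/2+4$ is asymptotically $\pi^2/8$ times the Euclidean value $4n$.

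Section II treats discrete systems and evaluates the constant. Section III treats Itô systems, and Section IV concludes.

## II. Optimal discrete bounds

A *metric* is a smooth field $M$ of symmetric matrices on $\mathbb R^n$ with $M\ge\beta I$ for some $\beta>0$. The squared distance $d_M^2(a,b)$ is the minimum of $\int_0^1\dot\Gamma^\top M(\Gamma)\dot\Gamma\,du$ over $H^1$ curves from $a$ to $b$.

Let $P$ be a probability law on $\mathbb R^2$ whose two marginals equal $\nu$. It describes one component of each of the two noises.

**Definition.** A *bridge* for $P$ is a random path $\xi\in H^1([0,1];\mathbb R)$ such that $(\xi_0,\xi_1)\sim P$ and $\xi_u\sim\nu$ for every $u$. Its *cost* is the least $B$ such that
$$\mathbb E[\dot\xi_u^2\mid\xi_u]\le B\quad\text{a.s., for almost every }u.$$
The *noise constant* $A(P)\in[0,\infty]$ is the infimum of the costs of bridges, with $\inf\emptyset=\infty$.

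Bridges are generalized incompressible flows in the sense of [10]. The cost measures their largest local kinetic energy, where [10] uses the total action.

We begin with a dual description. Let $m(u,x)$ and $q(u,x)$ be smooth functions on $\mathbb R^2$, bounded together with all their derivatives, with $\inf m>0$. Write $\bar m(u)=\int m(u,x)\,\nu(dx)$, and define $\bar q$ likewise. We call $(m,q)$ a *test pair* if $\bar q\equiv0$, and set
$$S_{m,q}(\xi)=\int_0^1\big[m(u,\xi_u)\dot\xi_u^2+q(u,\xi_u)\big]\,du .$$
The function $-q$ plays the role of a pressure.

**Proposition 1.** *Let $0\le B<\infty$. Assume that, for every test pair with $\bar m\equiv1$ and every $\epsilon>0$, some random $H^1$ path with endpoint law $P$ satisfies $\mathbb E S_{m,q}\le B+\epsilon$. Then $P$ has a bridge of cost at most $B$.*

*Proof.* We first extend the assumption to all test pairs with $\int_0^1\bar m=1$, which we call normalized. Put
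$$L=\int_0^1\frac1{\bar m}\ge1,\qquad \tau(u)=\frac1L\int_0^u\frac1{\bar m},$$
and define $\tilde m(\tau(u),x)=m(u,x)/\bar m(u)$ and $\tilde q(\tau(u),x)=Lq(u,x)/\tau'(u)$. The assumption applies to $(\tilde m,\tilde q)$. A change of variable gives $S_{m,q}(\zeta\circ\tau)=S_{\tilde m,\tilde q}(\zeta)/L$, which proves the extension.

Let $\mathcal Q$ be the convex set of laws on $C[0,1]$ with endpoint law $P$ and finite mean energy $\mathbb E\int\dot\xi^2$. The functional $S_{m,q}$, extended by $+\infty$ outside $H^1$, is bounded below and lower semicontinuous for uniform convergence. The sets $\{|\xi_0|\le r,\ \int\dot\xi^2\le r\}$ are compact. By Prokhorov's theorem, each set
$$\{Q\in\mathcal Q:\ \mathbb E_QS_{m,q}\le B+\epsilon\}\tag{2.1}$$
is therefore weakly compact.

Take normalized pairs $(m_j,q_j)$, $1\le j\le l$, and suppose that the convex set $\{(\mathbb E_QS_{m_j,q_j})_j:Q\in\mathcal Q\}$ misses $(-\infty,B+\epsilon)^l$. A separating hyperplane then gives a convex combination $(m,q)$ of these pairs with $\mathbb E_QS_{m,q}\ge B+\epsilon$ on all of $\mathcal Q$. This contradicts the first step. The sets (2.1) thus have the finite intersection property, and a single $Q$ satisfies $\mathbb E_QS_{m,q}\le B$ for all normalized pairs.

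Since $q$ may be multiplied by any real number, $\mathbb E_Q\int q(u,\xi_u)\,du=0$. Taking $q=\alpha(u)(\phi(x)-\int\phi\,d\nu)$ and using continuity in $u$ shows that $\xi_u\sim\nu$ for all $u$. Taking $q=0$ gives
$$\mathbb E_Q\int_0^1m(u,\xi_u)\dot\xi_u^2\,du\le B\int_0^1\!\!\int m\,d\nu\,du$$
for every $m$ as above. This is an inequality between finite measures on $[0,1]\times\mathbb R$, and it says that the cost is at most $B$. $\Box$

In particular, the infimum $A(P)$ is attained whenever it is finite. The next proposition realizes every test pair by a metric on the plane. The device of encoding a potential through an extra coordinate goes back to Eisenhart [14].

**Proposition 2.** *Let $(m,q)$ be a test pair and $R>K=\sup|q|$. In the metric $(R+q(s,x))\,ds^2+m(s,x)\,dx^2$, let*
$$Z_R(x,y)=d^2\big((0,x),(1,y)\big)-R .$$
*Then $Z_R\ge-K$, and*
$$\liminf_{R\to\infty}Z_R(x,y)\ge c_{m,q}(x,y):=\inf\{S_{m,q}(\xi):\xi_0=x,\ \xi_1=y\}.$$

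*Proof.* Let $(s,\xi)$ be a minimizing geodesic and $\eta=\int(\dot s-1)^2$, so that $\int\dot s^2=1+\eta$. Then
$$Z_R=R\eta+\int\big[q(s,\xi)\dot s^2+m(s,\xi)\dot\xi^2\big]\ge(R-K)\eta-K+(\inf m)\int\dot\xi^2 .$$
This gives the first claim. Along any sequence $R\to\infty$ on which $Z_R$ is bounded, $\eta\to0$ and $\int\dot\xi^2$ is bounded. Hence $s(u)\to u$ uniformly and $\dot s^2\to1$ in $L^1$. As $m$ and $q$ are bounded and Lipschitz, $Z_R\ge S_{m,q}(\xi)-o(1)$. $\Box$

Consider now two trajectories
$$a_{k+1}=g_k(a_k,w_{k+1}),\qquad b_{k+1}=g_k(b_k,w'_{k+1}),$$
where $g_k(a,w)=f(a,k)+\sigma(a,k)w$, the maps $f$ and $\sigma$ are smooth in $a\in\mathbb R^n$, and $w\in\mathbb R^N$. The pairs of components $(w_k^i,w_k'^i)$ have law $P$. They are independent of each other and of $(a_0,b_0)$.

We assume that there are metrics $M_k$ and constants $0<\mu<1$ and $D$ such that, for all $a$ and $k$, with $w\sim\nu^{\otimes N}$:

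**(Hd1′)** $\ \mathbb E\big[J^\top M_{k+1}(g_k(a,w))\,J\big]\le\mu M_k(a)$, where $J=\frac{\partial g_k}{\partial a}(a,w)$;

**(Hd2′)** $\ \mathbb E\,\mathrm{tr}\big(\sigma(a,k)^\top M_{k+1}(g_k(a,w))\,\sigma(a,k)\big)\le D$.

These are the hypotheses of [3], evaluated at the point actually reached and averaged over the noise. The first expresses contraction under a common noise (cf. [7]).

**Theorem 1.** *Under (Hd1′) and (Hd2′), if $A(P)<\infty$, then for all $k\ge0$,*
$$\mathbb E\,d^2_{M_k}(a_k,b_k)\le\mu^k\,\mathbb E\,d^2_{M_0}(a_0,b_0)+A(P)\,D\,\frac{1-\mu^k}{1-\mu}.\tag{2.2}$$
*Conversely, fix any $P$, any $\mu\in(0,1)$ and any $0\le B<A(P)$. With $B$ in place of $A(P)$, inequality (2.2) fails at $k=1$ for a linear system with additive noise in each of the following classes:*

1. *$n=2$ and $N=1$, with metrics $M_k$ satisfying (Hd1′) and (Hd2′);*
2. *unrestricted $n$ and $N$, with a time-independent metric satisfying both hypotheses for every value of $w$, without averaging.*

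*Proof.* **Upper bound.** Let $\xi$ be a bridge of cost $A(P)$. If $\phi$ is continuous with compact support and $\Phi$ is a primitive, then $\mathbb E\Phi(\xi_u)$ is constant. So $\mathbb E[\phi(\xi_u)\dot\xi_u]=0$ for almost every $u$. A countable dense family of such $\phi$ gives $\mathbb E[\dot\xi_u\mid\xi_u]=0$.

Let $\Xi$ consist of $N$ independent copies of $\xi$, and let $\Gamma$ be a minimizing $M_k$-geodesic from $a$ to $b$. The curve $u\mapsto g_k(\Gamma(u),\Xi_u)$ has velocity $J\dot\Gamma+\sigma\dot\Xi$. Its endpoints have the joint law of the successors of $a$ and $b$.

Given $\Xi_u$, the components of $\dot\Xi_u$ are independent and centered, with variance at most $A(P)$. The conditional mean of the squared speed is thus at most
$$\dot\Gamma^\top J^\top M_{k+1}J\dot\Gamma+A(P)\,\mathrm{tr}(\sigma^\top M_{k+1}\sigma),$$
where $M_{k+1}$ is evaluated on the random curve. Since $\Xi_u\sim\nu^{\otimes N}$, both hypotheses apply at each $u$. Integrating in $u$ yields
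$$\mathbb E\,d^2_{M_{k+1}}\big(g_k(a,w),g_k(b,w')\big)\le\mu\,d^2_{M_k}(a,b)+A(P)D ,$$
and (2.2) follows by conditioning and induction.

For the converse we use the system
$$s_{k+1}=\sqrt\mu\,s_k,\qquad x_{k+1}=w_{k+1}$$
on $\mathbb R\times\mathbb R^N$, with $a_0=(0,0)$ and $b_0=(\mu^{-1/2},0)$. Then $a_1=(0,w_1)$ and $b_1=(1,w_1')$. Suppose that (2.2) holds at $k=1$ with the constant $B$ throughout one of the classes, and fix a test pair with $\bar m\equiv1$. We verify the assumption of Proposition 1, which gives the contradiction $A(P)\le B$.

**First class.** With $R>K=\sup|q|$, take
$$M_0=\mathrm{diag}(R,1),\qquad M_1=\mathrm{diag}(R+q,m),\qquad M_k=\mathrm{diag}(R-K,1)\quad(k\ge2).$$
Since $\bar q\equiv0$ and $\bar m\equiv1$, both hypotheses hold with $D=1$. The assumed bound reads $\int Z_R\,dP\le B$. Proposition 2 and Fatou's lemma give $\int c_{m,q}\,dP\le B$.

Let $(\zeta_j)$ be dense in $H^1_0$. For each $(x,y)$, choose the first path $(1-u)x+uy+\zeta_j(u)$ whose action is at most $c_{m,q}(x,y)+\epsilon$. This choice is measurable and provides the required random path.

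**Second class.** Choose smooth compactly supported functions $\phi_j$ with $|\phi_j'|\le1$ whose integrals determine probability measures on $\mathbb R$. Define a metric by the quadratic form
$$N\dot s^2+\frac{\sum_im(s,x_i)\dot x_i^2}{\sum_im(s,x_i)}+\sqrt N\sum_{j=1}^N2^{-j}\Big(\frac1N\sum_i\phi_j'(x_i)\dot x_i\Big)^2 .\tag{2.3}$$
One has $J^\top MJ=\mathrm{diag}(\mu N,0)$ everywhere, and the $x$-block has trace at most $D=1+N^{-1/2}$. Both hypotheses therefore hold for every $w$. The last term of (2.3) adds almost nothing to the trace, but it makes any change in the empirical law of the $x_i$ expensive.

Realize the noises for all $N$ from one i.i.d. sequence of pairs with law $P$. The variable $Y_N=d^2(a_1,b_1)-N$ is nonnegative, with mean at most $B(1+N^{-1/2})$. By Fatou's lemma and the law of large numbers, there is an outcome for which $\liminf Y_N\le B$ and the empirical laws of the pairs converge weakly to $P$. Fix this outcome and a subsequence realizing the lower limit.

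Let $(s,x_1,\dots,x_N)$ be a minimizing geodesic from $a_1$ to $b_1$, and let $Q_N$ be the empirical law of the $N$ paths $x_i$. Then $Y_N$ is the integral of (2.3) with $\dot s^2$ replaced by $(\dot s-1)^2$. Its three nonnegative terms show, in order, that

- $s(u)\to u$ uniformly;
- $\mathbb E_{Q_N}\int\dot\xi^2$ is bounded;
- $\mathbb E_{Q_N}[\phi_j(\xi_u)-\phi_j(\xi_0)]\to0$ for all $j$ and $u$.

The laws $Q_N$ are thus tight, and a subsequence converges to the law $Q$ of a bridge. The functions $u\mapsto\mathbb E_{Q_N}m(u,\xi_u)$ are equicontinuous by the energy bound, so they converge uniformly to $\bar m=1$. The integral of the second term of (2.3) is therefore $\mathbb E_{Q_N}S_{m,0}+o(1)$. Lower semicontinuity gives $\mathbb E_QS_{m,0}\le B$. Finally $\mathbb E_QS_{m,q}=\mathbb E_QS_{m,0}$, because $Q$ is the law of a bridge. $\Box$

We now evaluate the constant. If $\nu$ has unit variance and $P$ has correlation $\cos\theta$, the Euclidean mean square distance between the noises is the squared chord $2(1-\cos\theta)$. The next result compares $A(P)$ with the squared arc.

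**Proposition 3.** *Let $\nu$ have variance 1 and let $P$ have correlation $\cos\theta$, with $0\le\theta\le\pi$. Then $A(P)\ge\theta^2$. Equality holds if $P$ is Gaussian. For $0<\theta<\pi$, it holds only in that case.*

*Proof.* We may center $\nu$. A bridge of cost $B$ is a $\sqrt B$-Lipschitz curve on the unit sphere of $L^2$, joining two points at angle $\theta$. Hence $B\ge\theta^2$. If $P$ is Gaussian, take
$$\xi_u=X\cos\theta u+Y\sin\theta u\tag{2.4}$$
with $X,Y$ independent standard Gaussians. Then $\dot\xi_u$ is independent of $\xi_u$, and the cost is $\theta^2$.

Conversely, let $A(P)=\theta^2$ with $0<\theta<\pi$. An optimal bridge must follow the shortest great circle at constant speed. It thus has the form (2.4), with $X,Y$ orthonormal in $L^2$. Since $\mathbb E\dot\xi_u^2=\theta^2$, the cost bound forces $\mathbb E[\dot\xi_u^2\mid\xi_u]=\theta^2$ for almost every $u$.

Differentiating the identity $\mathbb Ee^{it\xi_u}=\hat\nu(t)$ twice in $u$ now gives $t^2\hat\nu+t\hat\nu'=0$, so $\nu$ is Gaussian. The characteristic function of $(X,Y)$ is then entire. It equals $e^{-|z|^2/2}$ on an open sector of $\mathbb R^2$, hence everywhere. $\Box$

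Let $F$ be the distribution function of $\nu$. The *Cheeger constant* of $\nu$ is the largest $h\ge0$ such that $\nu(dx)\ge h\min(F,1-F)\,dx$ (see [15]).

**Theorem 2.** *If $\nu$ is not a point mass, then*
$$h^{-2}\le A(\nu\otimes\nu)\le2000\,h^{-2}.$$
*In particular, for independent noises, a bound of the form (2.2) holds uniformly over all systems and metrics satisfying (Hd1′) and (Hd2′) if and only if $h>0$.*

*Proof.* Let $\xi$ be a bridge of cost $B<\infty$. For a continuous compactly supported $\phi\ge0$ with primitive $\Phi$,
$$\int2F(1-F)\phi\,dx=\mathbb E|\Phi(\xi_1)-\Phi(\xi_0)|\le\mathbb E\int_0^1\phi(\xi_u)|\dot\xi_u|\,du\le\sqrt B\int\phi\,d\nu .$$
Since $2F(1-F)\ge\min(F,1-F)$, the lower bound follows.

Now let $h>0$ and $\delta(z)=\min(z,1-z)$. For $0<z<z'<1$, the definition of $h$, applied to the open interval between the two quantiles, gives
$$h\Big(\min_{[z,z']}\delta\Big)\big(F^{-1}(z')-F^{-1}(z)\big)\le z'-z.$$
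So $F^{-1}$ has local Lipschitz constant at most $1/(h\delta)$. It suffices to construct a bridge $U$ in $(0,1)$ between two independent uniform variables such that
$$\mathbb E[\dot U_u^2\mid U_u]\le2000\,\delta(U_u)^2,\tag{2.5}$$
and to take $\xi=F^{-1}(U)$.

**Step 1.** Let $I$ be a compact interval. Let $\Pi$ be a measure of mass $\omega$ on $I^2$, whose marginals have the same piecewise continuous density $p$, with $\inf p>0$. We claim that $\Pi/\omega$ has a bridge whose speed at position $z$ is at most $2\omega/p(z)$.

We use Brenier's construction through a random intermediate point [10]. Map the two endpoints to uniform variables on $[0,1]$ by their distribution function. Give them independent random signs, to obtain uniform points $X,X'$ of the circle $\mathbb R/2\mathbb Z$. Draw an independent uniform point $Z$, and follow the shortest arcs from $X$ to $Z$ and from $Z$ to $X'$, each in time $1/2$. The speed is at most 2. The position is uniform at all times, since each of $X-Z$ and $X'-Z$ is independent of $Z$. Folding the circle onto $[0,1]$ and mapping back to $I$ proves the claim.

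**Step 2.** Let $\Pi^*$ be the law of two uniform variables that are independent with probability $1/2$ and equal otherwise. Set $I_j=\{\delta\ge2^{-j-1}\}$ for $j\ge0$, and
$$\gamma_j=\tfrac19(2^j\delta)^{-3/2}\,\mathbf 1_{I_j}\qquad(j\ge1).$$
Direct computation gives
$$\sum_j\gamma_j\le\frac{2^{3/2}}{9(1-2^{-3/2})}<\frac12,\qquad\int\gamma_j\le\frac{4\sqrt2}9\,2^{-j}.$$

Let $\Pi_j$ be half of Lebesgue measure on $I_j^2\setminus I_{j-1}^2$, plus the measure $\gamma_j(z)\,dz$ on the diagonal. Its mass satisfies $\omega_j\le\frac53\,2^{-j}$, and its marginals have a common density $p_j\ge\gamma_j$ on $I_j$. The remainder $\Pi^*-\sum_j\Pi_j$ is a nonnegative measure on the diagonal.

Use Step 1 for each $\Pi_j$ and constant paths for the remainder. The mixture is a bridge for $\Pi^*$, and
$$\mathbb E[\dot U_u^2\mid U_u=z]\le\sum_{j:\,z\in I_j}\frac{4\omega_j^2}{p_j(z)}\le100\,\delta(z)^2\sum_{j:\,2^j\delta(z)\ge1/2}(2^j\delta(z))^{-1/2}\le500\,\delta(z)^2 .$$

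**Step 3.** Let $V,V'$ be independent and uniform, and let $V''$ be one of them, chosen by a fair coin. Both $(V,V'')$ and $(V'',V')$ have law $\Pi^*$. Join each pair by the bridge of Step 2, conditioned on its endpoints, and run the two paths in succession at double speed. This gives (2.5). $\Box$

**Remark 2.1 [Particular noises].** For independent standard Gaussian noises the constant is $\pi^2/4>2$. The second class of Theorem 1 then contradicts Proposition 2 of [3]. Uniform and exponential noises have finite constants. A law with a gap in its support, such as a random sign, has $h=0$, and no constant works for it. In a state-independent metric, by contrast, only the variance of the noise matters.

## III. Optimal continuous bounds

Consider on $[0,T]$ the Itô equations
$$da=f(a,t)\,dt+\sigma(a,t)\,dW,\qquad db=f(b,t)\,dt+\sigma(b,t)\,dW' .\tag{3.1}$$
Here $W'=W\cos\theta+\tilde W\sin\theta$, where $0\le\theta\le\pi$ and $W,\tilde W$ are independent standard Wiener processes in $\mathbb R^N$, independent of the initial conditions. Thus $\theta=0$ is a common noise and $\theta=\pi/2$ gives independent noises. We assume that $f$ and $\sigma$ are smooth, and Lipschitz in $a$ uniformly in $t$.

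Let $\sigma_i$ be the columns of $\sigma$, and put $J=\partial f/\partial a$ and $J_i=\partial\sigma_i/\partial a$. Let
$$\mathcal L=\partial_t+f\cdot\nabla+\tfrac12\,\mathrm{tr}(\sigma\sigma^\top\nabla^2)$$
act entrywise on matrices. For a smooth metric $M(a,t)\ge\beta I$, write $M_i=(\sigma_i\cdot\nabla)M$. We assume that, for some $\lambda>0$ and all $(a,t)$:

**(Hc1′)** $\ \mathcal LM+J^\top M+MJ+\sum_i\big(J_i^\top MJ_i+J_i^\top M_i+M_iJ_i\big)\le-2\lambda M$;

**(Hc2)** $\ \mathrm{tr}(\sigma^\top M\sigma)\le C$.

Hypothesis (Hc2) is that of [3]. Hypothesis (Hc1′) is equivalent to the decay of the mean square distance at rate $2\lambda$ under a common noise, from all initial times and states [8, Theorem 4]. For additive noise it is the usual contraction condition, with $\dot M$ replaced by $\mathcal LM$.

**Theorem 3.** *Under (Hc1′) and (Hc2),*
$$\mathbb E\,d^2_{M(T)}(a(T),b(T))\le e^{-2\lambda T}\,\mathbb E\,d^2_{M(0)}(a(0),b(0))+\theta^2\,\frac{C}{2\lambda}\big(1-e^{-2\lambda T}\big).\tag{3.2}$$
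*For every $\theta\in(0,\pi]$, the constant $\theta^2$ is optimal for linear systems with additive noise, in two senses:*

1. *it cannot be lowered for any given $\lambda,T>0$, already for $n=2$ and $N=1$;*
2. *if $n$ is unrestricted, it cannot be lowered in the limit $T\to\infty$, even for bounded time-independent metrics in which the noise-free system also contracts at rate $\lambda$.*

*Proof.* **Upper bound.** Condition on the initial states, and join them by a minimizing geodesic $\Gamma$. Set
$$W^u=W\cos\theta u+\tilde W\sin\theta u,\qquad\tilde W^u=-W\sin\theta u+\tilde W\cos\theta u .$$
For each $u$, these are independent Wiener processes. Let $X^u$ solve the equation driven by $W^u$ from $\Gamma(u)$, so that $X^0=a$ and $X^1=b$.

By (Hc2) and $M\ge\beta I$, the matrix $\sigma$ is bounded. With $u$ as an additional constant state, the equation therefore has smooth, globally Lipschitz coefficients. Its solution has a version that is $C^1$ in the initial state, with derivative solving the linearized equation [16, Sections 4.5–4.7]. Thus $Y=\partial_uX^u$ satisfies
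$$dY=JY\,dt+\sum_iJ_iY\,dW_i^u+\theta\,\sigma\,d\tilde W^u,\qquad Y(0)=\dot\Gamma(u).$$

Apply Itô's formula to $V=Y^\top M(X^u,t)Y$. The last term of $dY$ has zero covariation with $X^u$ and with the other terms. The drift of $V$ is therefore the quadratic form on the left of (Hc1′), evaluated at $Y$, plus $\theta^2\,\mathrm{tr}(\sigma^\top M\sigma)$. It is at most $-2\lambda V+\theta^2C$.

Hence $e^{2\lambda t}V-\theta^2C(e^{2\lambda t}-1)/(2\lambda)$ is a local supermartingale. It is bounded below on $[0,T]$, so
$$\mathbb EV(T)\le e^{-2\lambda T}V(0)+\theta^2\frac{C}{2\lambda}(1-e^{-2\lambda T}).$$
The curve $u\mapsto X^u(T)$ joins $a(T)$ to $b(T)$, and integrating in $u$ proves (3.2).

**First optimality statement.** Take $ds=-\lambda s\,dt$ and $dx=-\lambda x\,dt+dW$, with $a(0)=(0,0)$ and $b(0)=(e^{\lambda T},0)$. Then $a(T)=(0,X)$ and $b(T)=(1,X')$. The pair $(X,X')$ is centered Gaussian, with variances $v=(1-e^{-2\lambda T})/(2\lambda)$ and correlation $\cos\theta$.

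Fix $0<\omega<\theta$ and a smooth compactly supported $\psi$ with $0\le\psi(x)\le x^2$. Define
$$q(x)=\omega^2\big(\mathbb E\psi(X)-\psi(x)\big),\qquad q_t(x)=\mathbb E[q(x(T))\mid x(t)=x].$$
Since $\mathcal Lq_t=0$, the metric $M=\mathrm{diag}(R+q_t(x),1)$ satisfies (Hc1′) and (Hc2) with $C=1$, for large $R$. Since $q_0(0)=0$, the initial squared distance is at most $Re^{2\lambda T}$. By Proposition 2 and Fatou's lemma,
$$\liminf_{R\to\infty}\big[\mathbb E\,d^2_{M(T)}-e^{-2\lambda T}d^2_{M(0)}\big]\ge\omega^2\,\mathbb E\psi(X)+\mathbb E\min_{\xi_0=X,\ \xi_1=X'}\int_0^1(\dot\xi^2-\omega^2\xi^2)\,du .$$
As $\omega<\pi$, the minimum is attained at the solution of $\ddot\xi=-\omega^2\xi$. It equals
$$\frac{\omega}{\sin\omega}\big[(X^2+X'^2)\cos\omega-2XX'\big],$$
whose mean is $2v\omega(\cos\omega-\cos\theta)/\sin\omega\ge0$. Letting $\psi\uparrow x^2$ and $\omega\uparrow\theta$ gives $\theta^2v$, the last term of (3.2).

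**Second optimality statement.** In $\mathbb R^n$ with $n\ge2$, take
$$da=-a\,dt+\sqrt2\,dW,\qquad M=I+\sqrt n\,\chi\,aa^\top,\qquad\chi=\frac1{n+|a|^2}.\tag{3.3}$$
Differentiation gives
$$a\cdot\nabla(\chi aa^\top)=2n\chi^2aa^\top\ge0,$$
$$\Delta(\chi aa^\top)=2\chi I-\big(2n+8-8|a|^2\chi\big)\chi^2aa^\top\le\tfrac2nI .$$
The noise-free system thus contracts at rate 1. Hypothesis (Hc1′) holds with $\lambda=1-n^{-1/2}$, and (Hc2) holds with $C=2(n+\sqrt n)$. In particular $C/(2\lambda)\sim n$.

Start $(a,b)$ from its stationary law, a pair of standard Gaussian vectors with correlation $\cos\theta$. As $n\to\infty$, the ratios $|a|/\sqrt n$ and $|b|/\sqrt n$ tend to 1 in probability, and the angle $\varphi$ between $a$ and $b$ tends to $\theta$.

Fix $0<\epsilon<1/4$ and suppose that $|a|,|b|\ge(1-\epsilon)\sqrt n$. A curve from $a$ to $b$ that avoids the ball of radius $(1-2\epsilon)\sqrt n$ has length at least $(1-2\epsilon)\sqrt n\,\varphi$. Any other curve crosses a shell of width $\epsilon\sqrt n$, in which the radial eigenvalue of $M$ exceeds $\sqrt n/5$. Its length is then at least $\epsilon n^{3/4}/\sqrt5$, which exceeds $\pi\sqrt n$ for large $n$. Since $\epsilon$ is arbitrary,
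$$\liminf_{n\to\infty}\ \frac1n\,\mathbb E\,d_M^2(a,b)\ge\theta^2.\qquad\Box$$

**Remark 3.1 [The noise-free hypothesis].** System (3.3) satisfies the hypotheses of Theorem 2 of [3]. For independent noises and large $n$, it violates the bound $C/\lambda$ stated there.

Without (Hc1′), no multiple of $C/\lambda$ is a valid bound. To see this, let $\psi$ be smooth and compactly supported, with $0\le\psi(z)\le z^2$ and $\psi(z)=z^2$ on $[-R,R]$. Define a coordinate $z$ on $\mathbb R$ by $a=\int_0^ze^{-\psi}$, and take
$$f=-ze^{-\psi(z)},\qquad\sigma=e^{-\psi(z)},\qquad M=e^{2\psi(z)} .$$
The metric is $dz^2$ and the noise-free dynamics is $\dot z=-z$, so $\lambda=C=1$. With noise, $dz=(-z+\psi'/2)\,dt+dW$. The stationary density is proportional to $e^{\psi-z^2}$, hence at most $1/(2R)$. Two independent stationary trajectories therefore have mean square distance at least $2R^2/3$.

**Remark 3.2 [Comparison with earlier bounds].** Let the noise be additive, and let $f$ contract at rate $\lambda_0$ in $M$. If $\frac12\mathrm{tr}(\sigma\sigma^\top\nabla^2)M\le2\ell M$ with $\ell<\lambda_0$, then (Hc1′) holds with $\lambda=\lambda_0-\ell$. In contrast with [4], [5], only this one-sided bound on second derivatives is used. First derivatives do not enter the residual, and no parameter trades the residual against the rate. For state-independent metrics, [2] remains sharper.

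**Remark 3.3 [Euclidean distance].** For independent noises, the hypotheses of Theorem 3 imply the Euclidean bound stated in [3], with its original constant:
$$\beta\,\mathbb E|a(T)-b(T)|^2\le e^{-2\lambda T}\,\mathbb E\,d^2_{M(0)}(a(0),b(0))+C/\lambda .$$
Indeed, given the initial states, $\mathbb E|a-b|^2=|\mathbb Ea-\mathbb Eb|^2+\mathrm{Var}\,a+\mathrm{Var}\,b$. The first term is controlled by (3.2) with $\theta=0$. For two copies started at the same point with a small angle $\theta$, the Wiener chaos expansion gives a mean square difference of at least $2(1-\cos\theta)\,\mathrm{Var}\,a$. Letting $\theta\to0$ in (3.2) yields $\mathrm{Var}\,a\le C/(2\beta\lambda)$, and likewise for $b$.

**Remark 3.4 [Noise-free reference trajectories].** Both trajectories must be noisy. In (3.3) the origin is a noise-free trajectory, and the shell estimate shows that $\mathbb E\,d^2_M(a,0)$ is at least of order $n^{3/2}$, whereas $C/\lambda\sim2n$.

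**Example.** Consider the planar oscillator
$$da=\big(-a+2a/\rho+\Omega a\big)\,dt+S\,dW,\qquad\rho=\sqrt{1+|a|^2},$$
where $\Omega\ne0$ is skew-symmetric and $S^2\ge320$. Without noise it has a limit cycle at $|a|=\sqrt3$, so theorems that require a contracting drift do not apply.

In the spirit of the noise-induced contraction results of [8], [17], take $M=(1+y)I$, with $y=e^{-\epsilon\rho}$ and $\epsilon=16/S^2\le1/20$. One has
$$J+J^\top\le(-2+4/\rho)I,\qquad f\cdot\nabla y\le\epsilon\rho y\le1/e,\qquad\tfrac12S^2\Delta y\le(8\epsilon-8/\rho)\,y .$$
Since $1-y\le\epsilon\rho$, the left side of (Hc1′) is at most
$$\big(8\epsilon+4(1-y)/\rho+1/e\big)I-2M\le(12\epsilon+1/e)I-2M\le-M .$$
Theorem 3 applies with $\lambda=1/2$ and $C=4S^2$, and gives
$$\mathbb E|a(T)-b(T)|^2\le2e^{-T}\,\mathbb E|a(0)-b(0)|^2+4S^2\theta^2 .$$
Two uncoupled oscillators thus synchronize up to an error that vanishes as their noises become fully correlated.

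## IV. Conclusion

For systems that contract in mean square under a common noise with i.i.d. components, we have identified the best metric-independent constant in the stochastic contraction bound. It is the least cost of an incompressible flow between the two noises. It equals the squared angle between them when they are jointly Gaussian with unit variance, and is comparable to the inverse squared Cheeger constant when they are independent. Optimality in the steady state alone was shown for Wiener noise in unrestricted dimension. The best steady-state constant in a fixed dimension, or for non-Gaussian noise, is not determined here.
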